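# On Existence and Optimality Conditions for Nonconvex Stochastic Programs with Nonnested Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an integral functional under pointwise constraints, where each of finitely many decisions must be measurable with respect to its own σ-algebra. Two kinds of nonnested information are treated. In the first, each decision uses an arbitrary subset of finitely many signals whose joint law is dominated by a product measure. In the second, each decision uses a noiseless linear observation of a random vector with a density, and any two observed subspaces are nested or intersect trivially. In both cases, for compact action sets, every Young measure limit of strategies is a mixture of strategies. Hence optimal strategies exist for every level-bounded normal integrand with an integrable minorant. For quadratically minorized integrands on $L^2$, local solutions satisfy pointwise fuzzy optimality conditions with a norm-small residual, without any constraint qualification.

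**Key Words.** Normal integrands, stochastic programming, team problems, Young measures, fuzzy calculus, exchangeable arrays, nilmanifolds.

## 1. Introduction

In Ref. 1, Outrata and Römisch study integral functionals under a pointwise constraint $x(s)\in\Gamma(s)$ and a nonpointwise constraint $x\in C$. In their main application, $C$ requires the $k$th decision to be measurable with respect to a σ-algebra $\mathcal S_k$. Their fuzzy optimality conditions need no qualification coupling the two constraints, but the residual is small only in the weak topology.

A norm-small residual is available if the following question has a positive answer. Suppose that a sequence of decisions satisfies the pointwise constraint and violates the information constraint by amounts tending to zero. Is there a decision that satisfies both constraints exactly and costs no more in the limit? The question contains the existence problem for optimal solutions.

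For nested σ-algebras, existence can be obtained by dynamic programming (Ref. 2). Without nesting, one has a team problem. Convex teams can be treated by weak compactness and duality; see Ref. 3. The general existence theorems for nonconvex teams known to us assume that the joint law of the agents' observations is dominated by the product of its marginals, possibly after conditioning on common information (Refs. 4–7). One can then pass to the limit in each decision separately.

That method fails in simple situations. Let $\xi_1,\xi_2,\xi_3$ be independent and uniform on $[0,1]$, and let $r_\nu$ be the Rademacher functions. The decisions

$$r_\nu(\xi_2)r_\nu(\xi_3),\qquad r_\nu(\xi_1)r_\nu(\xi_3),\qquad r_\nu(\xi_1)r_\nu(\xi_2)$$

each tend to a fair coin, and no signal is common to all three. Yet their product is always 1. Similarly, let four agents observe $\xi_1+j\xi_2$, $j=0,\dots,3$, and choose

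$$\exp\big(i\nu c_j(\xi_1+j\xi_2)^2\big),\qquad (c_0,\dots,c_3)=(1,-3,3,-1).$$

Any three of these decisions are asymptotically independent, but the product of all four is 1. Separate limits destroy such constraints.

Our main result, Theorem 3.1, shows that every correlation arising in this way can be reproduced by one lottery drawn independently of the data. It covers arbitrary sharing of finitely many signals with a joint density. It also covers linear observations of a vector with a density, provided that any two observed subspaces are nested or intersect trivially. In particular, any finite number of scalar observations is allowed.

A lottery cannot beat all of its own outcomes. The question above therefore has a positive answer in both cases, for level-bounded integrands with an integrable minorant. Section 4 derives existence theorems, including one for decentralized control with shared measurements, and optimality conditions. It also shows that neither the density nor the linearity can simply be omitted.

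For shared signals, we use the Aldous–Hoover theorem as in the theory of hypergraph limits (Refs. 8–9). For linear observations, we use the inverse theorem for the Gowers norms and equidistribution on nilmanifolds (Refs. 10–13). The separation of a structured part, the lifting in Lemma 3.1, and the factorization in Lemma 3.3 adapt constructions from those works. Resonances of three oscillations were analyzed in Ref. 14. The additional step here is to divide the limit of the structured parts among the agents without enlarging anyone's information. This rests on the closedness of unipotent orbits. The Appendix states the main quoted results.

We write $\mathbb E$ for expectation, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $\delta_A$ for the indicator of convex analysis. The real continuous functions on a compact space $X$ form the space $C(X)$.

## 2. Problem Formulation and Preliminaries

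Let $(\Omega,\mathcal S,\mu)$ be a complete probability space with sub-σ-algebras $\mathcal S_1,\dots,\mathcal S_K$. A *strategy* is a tuple $x=(x_1,\dots,x_K)$ in which $x_k$ is $\mathcal S_k$-measurable, up to null sets. Let $C$ be the space of strategies in $L^p(\Omega;\mathbb R^n)$, where $1\le p<\infty$ and $n=n_1+\dots+n_K$. Consider

$$\min\ I_f[x]:=\int_\Omega f(s,x(s))\,\mu(ds),\qquad \text{s.t. } x\in C. \tag{1}$$

Here $f$ is a normal integrand with values in $(-\infty,\infty]$; that is, $f$ is jointly measurable and lower semicontinuous (lsc) in its second argument (Ref. 15). A closed-valued measurable constraint $x(s)\in\Gamma(s)$ is included by adding $\delta_{\Gamma(s)}$ to $f$.

We impose one of the following assumptions.

**(S)** There are random elements $\xi_1,\dots,\xi_N$ of Polish spaces whose joint law is absolutely continuous with respect to a product probability $\lambda_1\otimes\dots\otimes\lambda_N$. Moreover, $\mathcal S_k=\sigma(\xi_j:j\in J_k)$, where the sets $J_k\subset\{1,\dots,N\}$ are arbitrary.

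**(L)** There is a random vector $\xi\in\mathbb R^N$ with a Lebesgue density, and $\mathcal S_k=\sigma(P_k\xi)$, where $P_k$ is the orthogonal projection onto a subspace $E_k$. For all $j,k$, one has $E_j\subset E_k$, $E_k\subset E_j$, or $E_j\cap E_k=\{0\}$.

The integrand may also depend on randomness that nobody observes.

**Definition 2.1.** Let $A=A_1\times\dots\times A_K$ be a product of compact metric spaces. A *mixed strategy* consists of a probability space $(\Theta,\mathcal T,\tau)$ and $\mathcal S_k\otimes\mathcal T$-measurable maps $x_k:\Omega\times\Theta\to A_k$. Measurable maps $x^\nu:\Omega\to A$ *converge* to it if

$$\mathbb E[\alpha\,\varphi(x^\nu)]\to\int_\Theta\mathbb E[\alpha\,\varphi(x(\cdot,\theta))]\,\tau(d\theta)\quad\text{for all }\alpha\in L^1(\mu),\ \varphi\in C(A). \tag{2}$$

For case (L), we need some standard notions; see Refs. 11 and 16. A *nilmanifold* is a quotient $X=G/\Lambda$ of a connected, simply connected nilpotent Lie group by a lattice, i.e., a discrete cocompact subgroup. The map $\exp:\mathfrak g\to G$ is a diffeomorphism, under which subalgebras correspond to closed connected subgroups.

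A closed connected subgroup $L$ is *rational* if $L\cap\Lambda$ is a lattice in $L$. Then $m_L$ denotes the $L$-invariant probability on $L\Lambda/\Lambda$. A *character* of $L$ is a continuous homomorphism $\eta:L\to\mathbb R$ with $\eta(L\cap\Lambda)\subset\mathbb Z$. There are countably many characters, and their kernels are rational.

Put $\mathfrak g_0=\mathfrak g_1=\mathfrak g$ and $\mathfrak g_{i+1}=[\mathfrak g,\mathfrak g_i]$. The subgroups $\exp\mathfrak g_i$ are rational. The maps

$$y\mapsto\exp\sum_\alpha y^\alpha Z_\alpha,\qquad y\in\mathbb R^d,\quad Z_\alpha\in\mathfrak g_{|\alpha|},$$

form a group $\operatorname{Pol}(\mathbb R^d,G)$ under pointwise multiplication. By the Baker–Campbell–Hausdorff formula, it is a finite-dimensional, connected, simply connected nilpotent Lie group.

**Definition 2.2.** A linear map into $\mathfrak g$ is *commutative* if its range is an abelian subalgebra. A *wave* is a sequence of maps

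$$\chi^\nu(z)=\exp(T^\nu z)\,\zeta^\nu,\qquad z\in\mathbb R^N,$$

into a fixed nilmanifold $X$, where $T^\nu$ is commutative and $\zeta^\nu\in X$. It *lives on* a subspace $E$ if every $T^\nu$ vanishes on $E^\perp$.

A finite tuple of waves is a wave in the product nilmanifold.

## 3. Limits of Strategies

**Theorem 3.1.** Assume (S) or (L), and let $A_1,\dots,A_K$ be compact metric spaces. Every sequence of $A$-valued strategies has a subsequence converging to a mixed strategy.

We begin with a reduction. Write $x_k^\nu=u_k^\nu(\xi)$, where $u_k^\nu$ is Borel and depends only on the $k$th observation. Let $\lambda$ be the product measure in case (S) and the standard Gaussian measure in case (L). For each $\alpha\in L^1(\mu)$, there is $\beta\in L^1(\lambda)$ such that $\mathbb E[\alpha g(\xi)]=\int\beta g\,d\lambda$ for all bounded Borel $g$.

Bounded continuous functions are dense in $L^1(\lambda)$. We may therefore assume that $\xi$ has law $\lambda$ and prove that, along a subsequence,

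$$(\xi,u^\nu(\xi))\to(\xi,u(\xi,\theta))\quad\text{in law}. \tag{3}$$

Here $\theta$ must be independent of $\xi$, and $u_k$ must be a measurable function of $\theta$ and the $k$th observation.

### 3.1. Shared Signals

**Proof of Theorem 3.1 under (S).** By Borel isomorphism, we may assume that all signals lie in $[0,1]$. Draw independent variables $z_j^i$ with laws $\lambda_j$, for $j\le N$ and $i\in\mathbb N$. For $a\in\mathbb N^N$, put

$$z^a=(z_1^{a_1},\dots,z_N^{a_N}),\qquad Y_a^\nu=(z^a,u^\nu(z^a)).$$

The arrays $Y^\nu$ lie in a compact metrizable space, so a subsequence converges in law to an array $Y$. The following properties pass to the limit:

- The law of $Y$ is invariant under separate permutations of the $N$ indices.
- The $j$th signal in $Y_a$ depends only on $a_j$, and these signals form an i.i.d. sequence with law $\lambda_j$.
- The $k$th action in $Y_a$ depends only on $(a_j)_{j\in J_k}$.

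Represent $Y$ by Theorem 5.1. Suppose that a coordinate of $Y_a$ depends only on the indices in $J_0$. Compare two multi-indices that agree exactly on $J_0$. The coordinate is almost surely unchanged when all $\vartheta^J$ with $J\not\subset J_0$ are resampled independently. By Fubini's theorem, it is a function of the remaining variables. A single entry $(z,U)$ of $Y$ thus has the form

$$z_j=\psi_j(\vartheta^\emptyset,\vartheta^{\{j\}}),\qquad U_k=\Psi_k\big((\vartheta^J)_{J\subset J_k}\big). \tag{4}$$

The law of large numbers, applied to the $j$th signal sequence, shows that the conditional law of $z_j$ given $\vartheta^\emptyset$ is $\lambda_j$. Let $\rho_j(\vartheta^\emptyset,z_j,\cdot)$ be the conditional quantile function of $\vartheta^{\{j\}}$ given $(\vartheta^\emptyset,z_j)$.

The pairs $(z_j,\vartheta^{\{j\}})$ are conditionally independent given $\vartheta^\emptyset$. Hence the same joint law can be generated in another order. Draw $z$ with law $\lambda$ and, independently, i.i.d. uniform variables $\theta=(\theta^J)_J$. Then put

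$$\vartheta^{\{j\}}=\rho_j(\theta^\emptyset,z_j,\theta^{\{j\}}),\qquad \vartheta^J=\theta^J\quad\text{for }|J|\ne1.$$

By (4), $U_k$ is now a function of $(z_j)_{j\in J_k}$ and $\theta$. This proves (3). □

### 3.2. Linear Observations

We first transfer the inverse theorem to continuous variables.

**Lemma 3.1.** Let $d\ge1$, $r\ge2$, and $\delta>0$. There exist a nilmanifold $\hat X$, a compact subset $\hat{\mathcal F}$ of the unit ball of $C(\hat X)$, and $\hat c>0$ with the following property. Suppose that $g,b_1,\dots,b_r$ are Borel functions with values in $[-1,1]$, that $b_j(h_1,\dots,h_r)$ does not depend on $h_j$, and that

$$\Big|\int_{([0,1)^d)^r}g(h_1+\dots+h_r)\prod_j b_j(h)\,dh\Big|\ge\delta. \tag{5}$$

Then, for some $\hat F\in\hat{\mathcal F}$, $\zeta\in\hat X$, and commutative $T$,

$$\Big|\int_{[0,r)^d}g(y)\hat F(\exp(Ty)\zeta)\,dy\Big|\ge\hat c. \tag{6}$$

**Proof.** For $m\in\{0,\dots,rM-1\}^d$, let $g_M(m)$ be the mean of $g$ on $(m+[0,1)^d)/M$. Lebesgue's differentiation theorem gives

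$$g_M\Big(\sum_j\lfloor Mh_j\rfloor\Big)\to g\Big(\sum_jh_j\Big)\quad\text{a.e.}$$

For large $M$, make this replacement in (5) and fix suitable fractional parts of the vectors $Mh_j$. We obtain a discrete average of modulus at least $\delta/2$.

The additive map $\iota(m)=\sum_i m_i(rM)^{i-1}$ identifies $\{0,\dots,rM-1\}^d$ with an interval of $(rM)^d$ integers. Transfer the functions to this interval. Since $r\ge2$, the restriction on the range of each variable can be absorbed into one of the other factors $b_j$. Theorem 5.2, with parameter $\delta/(2r^{dr})$, yields

$$\Big|(rM)^{-d}\sum_m g_M(m)F(a^{\iota(m)}a_0\Lambda)\Big|\ge c. \tag{7}$$

Here $a,a_0\in G$ and $F\in\mathcal F$, while $G/\Lambda$, $\mathcal F$, and $c$ depend only on $d,r,\delta$.

Let $Q=\operatorname{Pol}(\mathbb R^d,G)$ and $Q_\Lambda=\{q\in Q:q(\mathbb Z^d)\subset\Lambda\}$. This subgroup is discrete, because an element of $Q$ is determined by its values on a fixed finite grid. It contains $\exp(y^\alpha Z)$ whenever $Z\in\mathfrak g_{|\alpha|}\cap\log\Lambda$. These monomials span the Lie algebra of $Q$, so $Q_\Lambda$ is a lattice by Theorem 5.5(i).

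Adjoin translations $\sigma_t$, $t\in\mathbb R^d$, with $\sigma_tq\sigma_t^{-1}=q(\cdot+t)$. The group $Q\rtimes\mathbb R^d$ is nilpotent. Indeed, give $y^\alpha Z$ the weight $2i-|\alpha|$ when $Z\in\mathfrak g_i$ and $i\ge\max\{1,|\alpha|\}$, and give partial derivatives the weight 1. These weights are positive and bounded, and brackets add them. Thus

$$\hat X=(Q\rtimes\mathbb R^d)/(Q_\Lambda\rtimes\mathbb Z^d)$$

is a nilmanifold. Each of its points is a coset $[\sigma_tq]$, with $t\in[0,1)^d$ and $qQ_\Lambda$ uniquely determined. Define

$$\hat F([\sigma_tq])=w(t)F(q(0)\Lambda),\qquad w(t)=\prod_i\sin^2(\pi t_i).$$

This function is continuous because $w$ vanishes on the boundary of the cube. The map $F\mapsto\hat F$ is a linear contraction, so the image $\hat{\mathcal F}$ of $\mathcal F$ is compact.

For $q(y)=\exp(\iota(y)\log a)a_0$, we have

$$\hat F(\sigma_{My}[q])=w(My)\,F\big(a^{\iota(\lfloor My\rfloor)}a_0\Lambda\big).$$

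By (7), the integral of this function against $g_M(\lfloor My\rfloor)$ over $[0,r)^d$ has modulus at least $(r/2)^dc\ge c$. Since $g_M(\lfloor M\cdot\rfloor)\to g$ in $L^1([0,r)^d)$, a large $M$ gives (6) with $\hat c=c/2$. □

Fix a free ultrafilter on $\mathbb N$. For the rest of this section, limits in $\nu$ are taken along it. An ultrafilter limit in (3) is also a subsequential limit, because convergence in law is metrizable.

For each finite collection of waves, the joint laws of $\xi$, $u^\nu(\xi)$, and the points $\chi^\nu(\xi)$ are tight and hence converge. By Kolmogorov's extension theorem, we may realize all these limits on one probability space. Denote the limiting variables by $\xi$, $U_k$, and $\chi$.

Let $\mathcal Z$ be generated by $\xi$ and all waves. Let $\mathcal Z_k\subset\mathcal Z$ be generated by $P_k\xi$ and the waves living on $E_k$. Put

$$V_k=(U_j:E_j\subset E_k),\qquad \mathcal R_k=\sigma(U_j:E_j\cap E_k=\{0\}).$$

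**Lemma 3.2.** Given $\mathcal Z_k$, the variable $V_k$ is conditionally independent of $\mathcal Z\vee\mathcal R_k$.

**Proof.** If $E_k=\{0\}$, then $V_k$ is constant. Otherwise identify $E_k$ with $\mathbb R^d$. Take a continuous $\varphi$ with $|\varphi|\le1/2$, and put $\psi=\mathbb E[\varphi(V_k)\mid\mathcal Z_k]$. It suffices to show that $\varphi(V_k)-\psi$ is orthogonal to every variable

$$Y=\beta(\xi)F(\chi)\prod_{j:\,E_j\cap E_k=\{0\}}\varphi_j(U_j),$$

where the functions are continuous and bounded by 1, and $\beta$ has compact support. Suppose instead that the inner product has modulus $4\varepsilon>0$.

Let $0<\kappa<\varepsilon$. All constants below are independent of $\kappa$. Approximate $\psi$ within $\kappa$ in $L^1$ by $\psi'=\Psi(P_k\xi,\chi_1)$, where $\chi_1$ lives on $E_k$ and $\Psi$ is continuous with $|\Psi|\le1/2$. For $y\in E_k$, define

$$g^\nu(y)=\varphi\big((u_j^\nu(y))_{E_j\subset E_k}\big)-\Psi(y,\chi_1^\nu(y)).$$

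Then $|g^\nu|\le1$ and

$$\lim\Big|\int g^\nu(P_kz)\,\beta(z)F(\chi^\nu(z))\prod_j\varphi_j(u_j^\nu(z))\,\lambda(dz)\Big|\ge3\varepsilon. \tag{8}$$

Suppose that $\chi$ takes values in an $\ell$-step nilmanifold. By Theorem 5.4 and the Stone–Weierstrass theorem, $F(\chi^\nu(z))$ is within $\varepsilon$ of a fixed finite linear combination of products

$$\prod_{\omega\in\{0,1\}^{\ell+1}\setminus\{0\}}F_\omega\Big(\chi^\nu\Big(z+\sum_i\omega_it_i\Big)\Big),\qquad |F_\omega|\le1.$$

The approximation is uniform in $\nu$ and $v=(z,t_1,\dots,t_{\ell+1})$. Insert it in (8), average over the $t_i\in\mathbb R^N$ with a continuous compactly supported density, and select one term. We obtain

$$\lim\Big|\int b(v)\,g^\nu(L_0v)\prod_{j=1}^r g_j^\nu(L_jv)\,dv\Big|\ge\varepsilon_1>0. \tag{9}$$

Here $b$ is continuous with compact support, $|g_j^\nu|\le1$, and $L_0v=P_kz$. Each remaining form is either $P_iz$ with $E_i\cap E_k=\{0\}$, or $z+\sum_i\omega_it_i$ with $\omega\ne0$. We may take $\ell\ge1$, so $r\ge2$.

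For either type of form, $L_0$ maps $\ker L_j$ onto $E_k$. Choose linear maps $S_j:E_k\to\ker L_j$ with $L_0S_j=\mathrm{id}$. In (9), translate $v$ by $\rho\sum_jS_jh_j$ and average over $h_j\in[0,1)^d$. For a small fixed $\rho>0$, replacing the translated $b$ by $b(v)$ costs at most $\varepsilon_1/2$. The $j$th factor does not depend on $h_j$.

Thus, for a set of $\nu$ in the ultrafilter, there is $v^\nu\in\operatorname{supp}b$ such that $g^\nu(L_0v^\nu+\rho\,\cdot)$ satisfies (5) with a fixed $\delta>0$. Apply Lemma 3.1. Both the points $v^\nu$ and the resulting functions $\hat F^\nu$ converge, by compactness. We obtain a cube $B\subset E_k$ in a fixed bounded region, a wave $\chi'$ living on $E_k$, and a continuous $F'$ bounded by 1, such that

$$\lim\Big|\int_B g^\nu(y)F'(\chi'^\nu(y))\,dy\Big|\ge\hat c\rho^d. \tag{10}$$

Let $\gamma$ be the Gaussian density on $E_k$. The left side of (10) equals $|\mathbb E[(\varphi(V_k)-\psi')Y']|$, where

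$$Y'=1_B(P_k\xi)\,F'(\chi')/\gamma(P_k\xi).$$

This variable is $\mathcal Z_k$-measurable and bounded independently of $\kappa$. Hence the left side of (10) equals $|\mathbb E[(\psi-\psi')Y']|=O(\kappa)$. A small $\kappa$ gives a contradiction. □

The next lemma replaces all oscillations by one random initial state. Each component retains its original information.

**Lemma 3.3.** For $i\in\mathbb N$, let $\chi_i$ be a wave in $G_i/\Lambda_i$ living on a subspace $H_i$. There exist $p_i\in\operatorname{Pol}(\mathbb R^N,G_i)$, depending only on the projection onto $H_i$, and a random element $(\theta_i)$ of $\prod_iG_i/\Lambda_i$, independent of $\xi$, such that

$$(\xi,(\chi_i)_i)\quad\text{and}\quad(\xi,(p_i(\xi)\theta_i)_i)$$

have the same law.

**Proof.** First consider $M$ waves, and let $G/\Lambda$ be the product of their nilmanifolds. Put $Q=\operatorname{Pol}(\mathbb R^N,G)$. Let $\mathcal P_M\subset Q$ consist of the maps whose $i$th component depends only on the projection onto $H_i$. For a rational subgroup $L$, let $Q_L$ consist of the $L$-valued maps. Both are closed connected subgroups, since their logarithms form subalgebras.

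The $M$ waves together have the form $q^\nu(z)\Lambda$, with $q^\nu\in\mathcal P_M$. By cocompactness, we may take $q^\nu(0)$ bounded.

*Step 1: Factorization.* Choose a rational subgroup $L$ of least dimension for which

$$q^\nu=e^\nu l^\nu,\qquad e^\nu\to e\text{ in }Q,\qquad l^\nu\in Q_L,\quad l^\nu(0)=1. \tag{11}$$

The choice $L=G$, $e^\nu=q^\nu(0)$ shows that such subgroups exist.

For every nonzero character $\eta$ of $L$, the coefficient norm of the polynomial $\eta\circ l^\nu$ tends to infinity. Otherwise these polynomials would converge. The map $\log l\mapsto\eta\circ l$ is linear on the logarithms of those $l\in Q_L$ with $l(0)=1$. A linear right inverse on its range would give convergent $k^\nu\in Q_L$ with $k^\nu(0)=1$ and $\eta\circ k^\nu=\eta\circ l^\nu$. The factors $e^\nu k^\nu$ and $(k^\nu)^{-1}l^\nu$ would then satisfy (11) for the smaller group $\ker\eta$.

*Step 2: Equidistribution.* For each nonzero $\eta$, the vectors $v$ for which $\partial_v(\eta\circ l^\nu)$ converges form a proper subspace, by Step 1. Choose $v$ outside these countably many subspaces. It may be taken arbitrarily short.

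Fix $F\in C(L\Lambda/\Lambda)$ and $\delta>0$. Apply Theorem 5.3 to $m\mapsto l^\nu(z+mv/R)$ on $\{1,\dots,R\}$, and let $R\to\infty$ with $\nu,z$ fixed. It follows that

$$\Big|\int_0^1F(l^\nu(z+tv)\Lambda)\,dt-\int F\,dm_L\Big|\le\delta, \tag{12}$$

unless $|\partial_v(\eta\circ l^\nu)(z)|\le c$ for one of finitely many nonzero characters. These characters and $c$ do not depend on $\nu$ or $z$.

The exceptional set has measure tending to zero in every ball. Indeed, after division by its diverging coefficient norm, each polynomial concerned converges to a nonzero polynomial, whose zero set is null.

Integrate (12) against a continuous compactly supported $\beta(z)$. Removing the shift $tv$ changes the integral by at most

$$\max|F|\ \sup_{0\le t\le1}\|\beta(\cdot-tv)-\beta\|_{L^1}.$$

Since $v$ and $\delta$ are arbitrarily small, the law of $(\xi,l^\nu(\xi)\Lambda)$ tends to $\lambda\otimes m_L$. By (11), the conditional law of $(\chi_1,\dots,\chi_M)$ given $\xi=z$ has the continuous version

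$$m_z^M=e(z)m_L.$$

*Step 3: Recovering the information constraints.* We have $e^\nu\in\mathcal P_MQ_L$, and this set is closed by Theorem 5.5(ii). Thus $e=pl$, with $p\in\mathcal P_M$ and $l\in Q_L$. Since $m_L$ is $L$-invariant, $m_z^M=p(z)m_L$. In particular, $p\,p(0)^{-1}$ belongs to

$$D_M=\{p\in\mathcal P_M:\ p(0)=1,\ \ p(z)m_0^M=m_z^M\text{ for all }z\}.$$

*Step 4: Infinitely many waves.* The nonempty set $D_M$ is a left coset of the group of those $p\in\mathcal P_M$ that satisfy $p(0)=1$ and take values in the stabilizer of $m_0^M$. By continuity, their values lie in the identity component of this stabilizer. These conditions are linear in $\log p$, so the group is connected.

The continuous kernels $m_z^M$ are consistent under coordinate projections. Hence the images of $D_{M'}$ in $\mathcal P_M$, for $M'\ge M$, form a decreasing sequence of cosets of closed connected subgroups. Their dimensions stabilize, and therefore so do the cosets. The stable image at level $M+1$ projects onto the stable image at level $M$.

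We may thus choose compatible elements of all the sets $D_M$. Their components are the required $p_i$. Give $(\theta_i)$ the law with finite-dimensional marginals $m_0^M$. □

**Proof of Theorem 3.1 under (L).** Number the decisions so that $\dim E_k$ is nondecreasing. For $j<k$, assumption (L) gives $E_j\subset E_k$ or $E_j\cap E_k=\{0\}$. By Lemma 3.2, the conditional law of $U_k$ given $\mathcal Z,U_1,\dots,U_{k-1}$ depends only on $\mathcal Z_k$ and on those earlier $U_j$ with $E_j\subset E_k$.

Since $A_k$ is compact metric, this conditional law involves only a countable family $W_k$ of waves living on $E_k$. The joint law is therefore reproduced by a measurable recursion

$$U_k=\Phi_k\big(P_k\xi,\ W_k,\ (U_j)_{j<k,\,E_j\subset E_k},\ \vartheta_k\big), \tag{13}$$

where the $\vartheta_k$ are new independent uniform variables.

Apply Lemma 3.3 to all the waves in $W_1,\dots,W_K$ together. Without changing the joint law, it replaces each $W_k$ by a function of $P_k\xi$ and $(\theta_i)$. Induction in (13) shows that $U_k$ is a function of $P_k\xi$, $(\theta_i)$, and $(\vartheta_j)$. The last two families are jointly independent of $\xi$, which proves (3). □

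## 4. Existence and Optimality Conditions

### 4.1. Existence of Solutions

**Theorem 4.1.** Assume (S) or (L). Let $f$ be a normal integrand such that $f(s,\cdot)$ has bounded lower level sets and $f(s,y)\ge-\alpha(s)$, where $\alpha\in L^1$. If $x^\nu$ are strategies and the measurable functions $w^\nu$ tend to zero in probability, then some strategy $x$ satisfies

$$I_f[x]\le\liminf_\nu I_f[x^\nu+w^\nu]. \tag{14}$$

In particular, $I_f$ attains its infimum over all strategies. If also $f(s,y)\ge c|y|^p-\alpha(s)$ with $c>0$, and the value of (1) is finite, then (1) has a solution.

**Proof.** We may assume that $f\ge0$ and that the right side of (14) is a finite limit. Let $A_k$ be the one-point compactification of $\mathbb R^{n_k}$. Put $f=\infty$ whenever a component is infinite. Level boundedness makes this extension lsc on $A$.

By Theorem 3.1, a subsequence of $x^\nu$ converges to a mixed strategy. Every $\varphi\in C(A)$ is uniformly continuous on $\mathbb R^n$, so $x^\nu+w^\nu$ has the same limit. With a metric $d_A$ on $A$, define

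$$f_r(s,a)=\min\Big\{r,\ \inf_{b\in A}\,[f(s,b)+r\,d_A(a,b)]\Big\}.$$

These functions are measurable by completeness of $\mu$, and they increase to $f$. They belong to $L^1(\mu;C(A))$, in which finite sums of products $\alpha(s)\varphi(a)$ are dense. Apply (2) to $f_r$ and let $r\to\infty$ to obtain

$$\int_\Theta I_f[x(\cdot,\theta)]\,\tau(d\theta)\le\lim_\nu I_f[x^\nu+w^\nu].$$

Some $\theta$ gives a value no larger than this average. The corresponding strategy is finite almost surely and satisfies (14). The remaining assertions follow from a minimizing sequence with $w^\nu=0$. □

For example, let $A\subset\mathbb R^n$ be a product of compact action sets, and let $\Gamma$ be closed-valued and measurable. Take $f=1-1_\Gamma+\delta_A$. Under (S) or (L), if $A$-valued strategies can satisfy $x(s)\in\Gamma(s)$ with probability arbitrarily close to one, then one of them satisfies it almost surely.

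Witsenhausen's change of measure (Ref. 17) extends the result to observations that are influenced by earlier decisions.

**Corollary 4.1.** Let an unobserved state $\xi_0$ have law $\lambda_0$. Let signals $\xi_1,\dots,\xi_N$ and decisions $x_1,\dots,x_K$ occur in a fixed order, with all $\xi_j$ in Polish spaces. Suppose that:

(i) $x_k$ lies in a nonempty compact subset of $\mathbb R^{n_k}$ and is a Borel function of an arbitrary prescribed subset of the earlier signals;

(ii) given $\xi_0$ and all earlier signals and decisions, $\xi_j$ has a density $q_j$ with respect to a fixed probability $\lambda_j$;

(iii) the densities $q_j$ and the cost $c(\xi_0,\dots,\xi_N,x)\ge0$ are jointly Borel and lsc in the decisions.

Then an optimal policy exists.

**Proof.** The expected cost of a policy is the integral of $c\prod_jq_j$, evaluated at that policy, with respect to $\lambda_0\otimes\dots\otimes\lambda_N$. With the convention $0\cdot\infty=0$, this product is lsc in the decisions. Assumption (S) holds on the completed product space. Add the indicator of the action sets and apply Theorem 4.1. □

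The corollary permits several controllers with memory and any prescribed pattern of delayed exchange of measurements.

### 4.2. Optimality Conditions

Let $p=2$. The orthogonal complement of $C$ is

$$C^\perp=\{x^*\in L^2:\ \mathbb E[x_k^*\mid\mathcal S_k]=0,\ k=1,\dots,K\}.$$

Recall that $y^*$ belongs to the proximal subdifferential $\partial_Pg(y)$ if, for some $\sigma\ge0$,

$$g(y')\ge g(y)+\langle y^*,y'-y\rangle-\sigma|y'-y|^2\quad\text{for all }y'\text{ near }y.$$

The same definition applies in $L^2$. We perturb the information constraint and put

$$v_f(w)=\inf\{I_f[x]:x\in w+C\},\qquad w\in L^2.$$

**Theorem 4.2.** Assume (S) or (L), and let $f(s,y)\ge c|y|^2-\alpha(s)$, with $c>0$ and $\alpha\in L^1$. Then $v_f$ is lsc, and its finite values are attained. If $v_f(w_0)<\infty$ and $\varepsilon>0$, there exist $w\in L^2$ and $x^*\in C^\perp$ such that

$$\|w-w_0\|\le\varepsilon,\qquad |v_f(w)-v_f(w_0)|\le\varepsilon,$$

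and every minimizer $x$ of $I_f$ on $w+C$ satisfies

$$x^*(s)\in\partial_Pf(s,x(s)),\quad\text{for a.e. }s\in\Omega. \tag{15}$$

**Proof.** Theorem 4.1, applied to $f(s,\cdot+w(s))$, gives lower semicontinuity and attainment. The proximal density theorem (Ref. 18, Chapter 1, Theorem 3.1) supplies a point $w$ with the stated estimates and some $x^*\in\partial_Pv_f(w)$.

Since $v_f$ is constant on $w+C$, we have $x^*\in C^\perp$. Since $v_f$ is bounded below, the proximal inequality holds globally for a large $\sigma$. For a minimizer $x$ and every $z\in L^2$, it follows that

$$I_f[x+z]\ge v_f(w+z)\ge I_f[x]+\langle x^*,z\rangle-\sigma\|z\|^2.$$

Interchanging minimization and integration (Ref. 15, Theorem 14.60) gives (15). □

**Theorem 4.3.** Assume (S) or (L), and let $f(s,y)\ge-\alpha(s)-c|y|^2$, with $c\ge0$ and $\alpha\in L^1$. Let $\hat x$ be a local solution of (1) in $L^2$ with finite value. For every $\varepsilon>0$, there exist $x,x^*\in L^2$ such that

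$$\|x-\hat x\|\le\varepsilon,\qquad |I_f[x]-I_f[\hat x]|\le\varepsilon, \tag{16a}$$

$$x^*(s)\in\partial_Pf(s,x(s)),\quad\text{for a.e. }s\in\Omega, \tag{16b}$$

$$\|\mathbb E[x_k^*\mid\mathcal S_k]\|\le\varepsilon,\qquad k=1,\dots,K. \tag{16c}$$

**Proof.** Put

$$g(s,y)=f(s,y)+\kappa|y-\hat x(s)|^2,\qquad h(s,y)=g(s,y)+|y-\hat x(s)|^2.$$

For large $\kappa$, both integrands satisfy the hypothesis of Theorem 4.2. Moreover, $\hat x$ minimizes both functionals globally on $C$: local optimality applies near $\hat x$, and the quadratic minorant applies elsewhere. Thus $v_g(0)=v_h(0)=I_f[\hat x]$.

Theorem 4.2, applied to $h$, gives $w^\nu\to0$ with $v_h(w^\nu)\to v_h(0)$, minimizers $x^\nu\in w^\nu+C$, and multipliers $z^{*\nu}\in C^\perp$. We have

$$\|x^\nu-\hat x\|^2\le v_h(w^\nu)-v_g(w^\nu).$$

Lower semicontinuity of $v_g$ therefore implies $x^\nu\to\hat x$, and then $I_f[x^\nu]\to I_f[\hat x]$. The function

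$$x^{*\nu}=z^{*\nu}-2(\kappa+1)(x^\nu-\hat x)$$

satisfies (16b) at $x^\nu$, and its distance from $C^\perp$ tends to zero. Take $\nu$ large. □

**Remark 4.1.** Let $f=f_0+\delta_\Gamma$, where $f_0$ satisfies one of the Lipschitz hypotheses of Ref. 1, Theorem 4.2. The second half of the proof given there splits $x^*$, up to a norm-small error, into a proximal subgradient of $f_0$ and a proximal normal to $\Gamma$ at nearby points. Under (S) or (L), the weak neighborhood in that theorem can thus be replaced by a norm ball.

### 4.3. The Role of the Assumptions

The following example uses an ergodic obstruction of a kind known from Bayesian games (Ref. 19).

**Example 4.1.** Let $t$ be uniform modulo $2\pi$, and let $a/\pi$ be irrational. Two agents observe $\cos t$ and $\cos(t-a)$, choose actions in $\{-1,1\}$, and pay

$$|x_1\operatorname{sgn}\sin t-x_2\operatorname{sgn}\sin(t-a)|.$$

The strategies

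$$x_1=\operatorname{sgn}(\sin\nu t\,\sin t),\qquad x_2=\operatorname{sgn}\big(\sin\nu(t-a)\,\sin(t-a)\big)$$

are admissible. Their expected cost tends to zero when $\nu a\to0$ modulo $2\pi$.

If the value zero were attained, $x_1\operatorname{sgn}\sin t$ would be odd under both reflections $t\mapsto-t$ and $t\mapsto2a-t$. It would then be invariant under rotation by $2a$, and hence constant almost everywhere. This is impossible for an odd function of modulus one.

The observations are scalar linear functions of $(\cos t,\sin t)$, so the density in (L) cannot be omitted. Taking $t$ to be the polar angle of a standard Gaussian vector in the plane shows that linearity cannot be omitted either.

We leave open whether Theorem 3.1 holds for arbitrary subspaces $E_k$. Assumption (S) covers subspaces spanned by subsets of one basis, and Lemma 3.3 has no restriction on the subspaces. What is missing is a counterpart of Lemma 3.2 for general partial overlaps.

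## 5. Appendix

**Theorem 5.1.** (Aldous–Hoover; see Ref. 8, Chapter 7.) Let $(Y_a)_{a\in\mathbb N^N}$ take values in a Polish space, and let its law be invariant under separate permutations of the indices. Then it has the law of

$$\Big(\Psi\big((\vartheta^J_{a_J})_{J\subset\{1,\dots,N\}}\big)\Big)_a,$$

where $\Psi$ is measurable, $a_J=(a_j)_{j\in J}$, and all $\vartheta^J_{a_J}$ are independent and uniform on $[0,1]$.

**Theorem 5.2.** (Green–Tao–Ziegler; Ref. 10, Theorem 1.3.) For $r\ge2$ and $\delta>0$, there exist a nilmanifold $X=G/\Lambda$, a compact subset $\mathcal F$ of the unit ball of $C(X)$, and $c>0$ with the following property. Let $M\ge1$, and let $g:\mathbb Z\to[-1,1]$ vanish outside $I=\{0,\dots,M-1\}$. Suppose that

$$\Big|\sum_{m\in I^r}g(m_1+\dots+m_r)\prod_{j=1}^r b_j(m)\Big|\ge\delta M^r,$$

where $|b_j|\le1$ and $b_j$ does not depend on $m_j$. Then $|\sum_{m\in I}g(m)F(a^m\zeta)|\ge cM$ for some $F\in\mathcal F$, $a\in G$, and $\zeta\in X$.

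The hypothesis in Ref. 10 is a lower bound on the Gowers norm $U^r[M]$. It follows from ours by $r$ applications of the Cauchy–Schwarz inequality in $\mathbb Z/2^rM\mathbb Z$. We have also taken the product of the finitely many nilmanifolds occurring there and passed to a real or imaginary part. The uniform Lipschitz bound there gives compactness of $\mathcal F$.

**Theorem 5.3.** (Green–Tao; Ref. 11, Theorem 2.9.) Fix a nilmanifold $L/\Lambda$, a function $F\in C(L/\Lambda)$, a degree $D$, and $\delta>0$. There exist $c$ and finitely many nonzero characters with the following property. If $l:\mathbb R\to L$ has a polynomial logarithm of degree at most $D$, and

$$\Big|R^{-1}\sum_{m=1}^RF(l(m)\Lambda)-\int F\,dm_L\Big|>\delta,$$

then $\operatorname{dist}\big(\eta(l(1))-\eta(l(0)),\mathbb Z\big)\le c/R$ for one of these characters $\eta$.

**Theorem 5.4.** (See Ref. 12, Appendix E, and Ref. 13.) Let $X=G/\Lambda$ be an $\ell$-step nilmanifold. There is a compact subset of $X^{\{0,1\}^{\ell+1}}$ containing all configurations

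$$\big(a_1^{\omega_1}\cdots a_{\ell+1}^{\omega_{\ell+1}}\zeta\big)_\omega,\qquad a_i\in G,\quad\zeta\in X,$$

on which the coordinate $\omega=0$ is a continuous function of the other coordinates.

**Theorem 5.5.** Let $Q$ be a connected, simply connected nilpotent Lie group.

(i) A discrete subgroup whose logarithms span the Lie algebra is a lattice.

(ii) The product $Q_1Q_2$ of two closed connected subgroups is closed.

For (i), see Ref. 20, Theorem 2.1. Part (ii) follows from the Chevalley–Rosenlicht theorem that orbits of connected unipotent linear groups are closed (Ref. 16, Theorem 3.1.4). Indeed, realize $Q$ by unipotent matrices. Then $Q_1Q_2$ is the orbit of the identity under the unipotent action $(q_1,q_2)\cdot B=q_1Bq_2^{-1}$.
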